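\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\h{\hfill\triangle}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}
\begin{center}
{\bf THE SMALLEST ENCLOSING BALL PROBLEM\\ WITH A NONCONVEX CONSTRAINT:\\
HOW MANY TARGETS DECIDE UNIQUENESS?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We consider smallest enclosing balls whose centers must lie in a given set $\Omega$, which is not assumed to be convex. Suppose that any $n$ points have exactly one such ball. How large must $n$ be for the same to follow for all compact targets? If $\Omega$ is boundedly compact and has topological dimension $k\geq1$, we prove that $n=k$ is enough, in every normed space and for symmetric or asymmetric balls. For norms on $\R^d$, $d\geq2$, the number $\max\{2,d-1\}$ is enough for all closed sets $\Omega$. Both numbers are best possible. In particular, the classical two-point test for uniqueness of Chebyshev centers is valid under every constraint in dimension at most three, and fails in every higher dimension, even for strictly convex norms.

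\medskip\noindent{\bf Key words.} smallest enclosing ball problem, relative Chebyshev center, nonconvex constraint, Helly-type theorem, topological dimension}

\section{Introduction and Problem Formulation}

Let $X$ be a real normed space. Fix a closed bounded convex set $F\subset X$ with $0\in\inte F$, and let $\rho_F(x)=\inf\{t\geq0:x\in tF\}$ be its Minkowski function. For a nonempty bounded set $Q\subset X$, the least $t\geq0$ with $Q\subset x+tF$ is
\begin{equation*}
C_F(x;Q)=\sup\{\rho_F(a-x):a\in Q\}.
\end{equation*}
Given a nonempty closed \emph{constraint set} $\Omega\subset X$, the \emph{smallest enclosing ball problem} of Mordukhovich, Nam and Villalobos \cite{mnv} reads
\begin{equation}\label{SEB}
\mbox{minimize } C_F(x;Q)\mbox{ subject to }x\in\Omega,
\end{equation}
where $Q$ is the union of the target sets. We denote the optimal value by $r(Q)$ and the solution set by $Z(Q)$, and call the solutions \emph{centers} of $Q$. The minimizers of $C_F(\cdot;Q)$ on the whole space are called \emph{unconstrained centers}.

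By \cite[Theorem 2.6]{mnv}, the center is unique when $F$ is a Euclidean ball and $\Omega$ is convex. The two examples following that theorem show how uniqueness can be lost. One of them has a nonconvex constraint and one target point, and the other has a square $F$ and two target points. We ask whether a loss of uniqueness can always be detected with so few points. For fixed $F$ and $\Omega$, consider the properties
\begin{itemize}
\item[$(U_n)$] every nonempty set of at most $n$ points has exactly one center;
\item[$(U_\infty)$] every nonempty compact set has exactly one center.
\end{itemize}
The problem is to \emph{find the least $n$ for which $(U_n)$ implies $(U_\infty)$ when nothing is known about the shape of $\Omega$.}

The answer is known when $\Omega$ is linear. For $F=-F$, two points suffice: see Garkavi \cite{gar} and \cite[Theorem 1]{gjr} for $\Omega=X=\R^d$, and Amir and Ziegler \cite{az} for subspaces. For arbitrary $F$ and $\Omega=X=\R^d$, Gonz\'alez Merino, Jahn and Richter \cite{gjr} proved that the exact number is $d$. These arguments use the segment joining two centers, which is not available under a nonconvex constraint. For such constraints, uniqueness theorems have been obtained under the assumption that $\Omega$ is a simultaneous sun; see \cite{lplw} and the references therein. For norms, property $(U_1)$ says that $\Omega$ is a Chebyshev set, and it has a large literature, surveyed in \cite{at}. We know of no earlier result that deduces $(U_\infty)$ from some $(U_n)$ for general $F$ and $\Omega$, and of no earlier example with $F=-F$ that separates $(U_2)$ from $(U_\infty)$.

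Our main results are the following. Here $\dim\Omega$ is the topological (covering) dimension, and a set is \emph{boundedly compact} if it meets each closed ball in a compact set.
\begin{itemize}
\item If $\Omega$ is boundedly compact, $k\geq1$ and $\dim\Omega\leq k$, then $(U_k)$ implies $(U_\infty)$. The affine hull of $\Omega$ may be infinite dimensional (Theorem \ref{main1}).
\item If $\dim X=d\geq3$ and $F$ is symmetric or strictly convex, then $(U_{d-1})$ implies $(U_\infty)$ for every closed $\Omega$ (Theorem \ref{main2}).
\item For all $d>k\geq2$ there are a strictly convex norm on $\R^d$ and a closed set $\Omega$ homeomorphic to $\R^k$ for which $(U_{k-1})$ holds and $(U_k)$ fails (Theorem \ref{main3}).
\end{itemize}
Thus the number $d$ of \cite{gjr} remains valid under every constraint, whereas the number $2$ for norms has to be replaced by $\max\{2,d-1\}$.

Section 2 contains the upper bounds and, for norms, a geometric description of the sets satisfying $(U_\infty)$. Section 3 contains the construction showing that the bounds are exact. In Section 4 we drop compactness and observe that the exact number in an infinite dimensional Hilbert space is two.

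\section{The Number of Targets That Forces Uniqueness}

We first use $(U_n)$ to build deformations of $\Omega$. A set of $n+1$ points with two centers then yields a map of nonzero degree that factors through $\Omega$, and Theorems \ref{main1} and \ref{main2} are both read off from this map. The standing assumptions of the section are as follows:

\medskip
\emph{$X$ and $F$ are as in Section 1, and $\Omega\subset X$ is nonempty and boundedly compact.}
\medskip

The function $\rho_F$ is sublinear, Lipschitz, and bounded below by a positive multiple of the norm. Hence $Z(Q)\neq\emptyset$ for every nonempty compact $Q$, and $r(Q)$ is continuous in the Hausdorff metric. If $(U_n)$ holds and $A$ has at most $n$ points, we write $c(A)$ for the center of $A$. The map $(a_1,\ldots,a_n)\mapsto c(\{a_1,\ldots,a_n\})$ is continuous. Indeed, the centers of a convergent sequence of tuples lie in a compact subset of $\Omega$, and each of their cluster points is a center of the limit.

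The first lemma is the usual contraction of a Chebyshev set along its metric projection (see \cite{at}), applied to the diagonal copy of $\Omega$ in $X^n$.

\begin{Lemma}\label{contract}
Suppose that $(U_n)$ holds and that $A\neq\emptyset$ has at most $n$ points. Define
\begin{equation*}
H_A(x,t)=c\big((1-t)x+tA\big),\qquad x\in\Omega,\ t\in[0,1].
\end{equation*}
Then $H_A$ is continuous, $H_A(x,0)=x$, $H_A(x,1)=c(A)$, and
\begin{equation}\label{descent}
C_F(H_A(x,t);A)<C_F(x;A)\quad\mbox{whenever }H_A(x,t)\neq x.
\end{equation}
In particular, the sets $\{x\in\Omega:C_F(x;A)\leq r\}$ and $\{x\in\Omega:C_F(x;A)<r\}$ are empty or contractible for every $r$.
\end{Lemma}
{\bf Proof: }Only (\ref{descent}) needs to be checked. Put $A_t=(1-t)x+tA$ and $y=c(A_t)$. If $y\neq x$, uniqueness gives $C_F(y;A_t)<C_F(x;A_t)=tC_F(x;A)$. For $a\in A$ one has
\begin{equation*}
a-y=(1-t)(a-x)+\big((1-t)x+ta-y\big).
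\end{equation*}
Therefore $C_F(y;A)\leq(1-t)C_F(x;A)+C_F(y;A_t)<C_F(x;A)$. $\h$\medskip

Next we combine the contractions of all proper subsets of a set of $n+1$ points. Let
\begin{equation*}
\Lambda=\Big\{(\lambda_0,\ldots,\lambda_n)\in\R^{n+1}:\sum_i\lambda_i=0\Big\},\qquad
D=\Big\{\lambda\in\Lambda:\max_i\lambda_i-\min_i\lambda_i\leq n\Big\}.
\end{equation*}
Then $D$ is a compact convex neighborhood of the origin in the $n$-dimensional space $\Lambda$.

\begin{Lemma}\label{disk}
Suppose that $(U_n)$ holds. Let $Q=\{a_0,\ldots,a_n\}$ have $n+1$ points, and put $f_i(x)=\rho_F(a_i-x)$. Call a pair $(y,\lambda)\in\Omega\times D$ \emph{good} if
\begin{equation*}
f_i(y)<r(Q)\quad\mbox{for every $i$ with }\lambda_i=\max_j\lambda_j.
\end{equation*}
There is a continuous map $G:\Omega\times D\to\Omega$ with the following properties.\\[1ex]
{\bf (i)} If $\lambda\in\bd D$, then $G(x,\lambda)$ does not depend on $x$.\\[1ex]
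{\bf (ii)} If $p\in Z(Q)$ and $G(p,\lambda)\neq p$, then $(G(p,\lambda),\lambda)$ is good.\\[1ex]
{\bf (iii)} If $r(A)<r(Q)$ for all nonempty proper subsets $A$ of $Q$, then $(G(p,\lambda),\lambda)$ is good for all $p\in Z(Q)$ and $\lambda\in\bd D$.
\end{Lemma}
{\bf Proof: }For a nonempty proper subset $A$ of $Q$ put
\begin{equation*}
t_A(\lambda)=\min\Big\{1,\ \max\Big\{0,\ \min_{a_i\in A}\lambda_i-\max_{a_i\notin A}\lambda_i\Big\}\Big\}.
\end{equation*}
List these subsets once and for all in an order of nonincreasing cardinality. Starting from $x$, apply the maps $H_A(\cdot,t_A(\lambda))$ one after another in this order, and call the result $G(x,\lambda)$. The map $G$ is continuous.

If $\lambda\in\bd D$, the $n$ gaps between the sorted coordinates of $\lambda$ add up to $n$. One of them is at least $1$, so $t_A(\lambda)=1$ for some $A$. The corresponding step is a constant map, which proves (i).

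Now fix $\lambda\in D$ and $p\in Z(Q)$. A step with $t_A(\lambda)=0$ is the identity. The sets with $t_A(\lambda)>0$ correspond to upper level sets of $i\mapsto\lambda_i$. In the order of application they thus form a chain $A^1\supset\cdots\supset A^s$, and each of them contains every $a_i$ for which $\lambda_i$ is maximal. Put $A^0=Q$, $y_0=p$ and $y_j=H_{A^j}(y_{j-1},t_{A^j}(\lambda))$, so that $y_s=G(p,\lambda)$. By Lemma \ref{contract},
\begin{equation}\label{chain}
C_F(y_j;A^j)\leq C_F(y_{j-1};A^j)\leq C_F(y_{j-1};A^{j-1}),\qquad j=1,\ldots,s,
\end{equation}
while $C_F(y_0;A^0)=r(Q)$. In case (ii) we have $y_j\neq y_{j-1}$ for some $j$, and the first inequality in (\ref{chain}) is strict for this $j$. In case (iii) we have $t_{A^j}(\lambda)=1$ for some $j$, and then $C_F(y_j;A^j)=r(A^j)<r(Q)$. In both cases $C_F(y_s;A^s)<r(Q)$, so $(y_s,\lambda)$ is good. $\h$\medskip

Besides the basic properties of the Brouwer degree, we need two classical facts. First, a continuous map from a compact metric space of dimension less than $m$ to $\R^m$ is a uniform limit of continuous maps without zeros \cite[Theorem VI 1]{hw}. Second, let $O\subset\R^m$ be open and bounded, and let $\Gamma:\overline O\to\R^m$ and $\Theta:\R^m\to\R^m$ be continuous with $0\notin\Theta(\Gamma(\bd O))$. Leray's product formula \cite[Theorem 5.1]{dei} states that
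\begin{equation}\label{leray}
\deg(\Theta\circ\Gamma,O,0)=\sum_V\deg(\Gamma,O,V)\deg(\Theta,V,0).
\end{equation}
Here $V$ runs over the bounded components of $\R^m\setminus\Gamma(\bd O)$, and $\deg(\Gamma,O,V)$ is the common value of $\deg(\Gamma,O,y)$ for $y\in V$.

\begin{Lemma}\label{degree}
Let $K$ be a compact convex neighborhood of the origin in $\R^m$. Let $\Gamma:K\to\Omega$ and $\Theta:X\to\R^m$ be continuous maps such that
\begin{equation}\label{outward}
\Theta(\Gamma(w))\neq-\mu w\quad\mbox{for all }w\in\bd K\mbox{ and }\mu\geq0.
\end{equation}
Then $\dim\Omega\geq m$. If in addition $\dim X=m$, then every star-shaped set $W\subset X$ containing $\Gamma(\bd K)$ contains a point $y\in\Omega$ with $\Theta(y)=0$.
\end{Lemma}
{\bf Proof: }By (\ref{outward}), the linear homotopy from $\Theta\circ\Gamma$ to the identity has no zero on $\bd K$. Hence $\deg(\Theta\circ\Gamma,\inte K,0)=1$. Every continuous map sufficiently close to $\Theta$ on the compact set $\Gamma(K)$ therefore has a zero there, and so $\dim\Omega\geq\dim\Gamma(K)\geq m$.

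Let $\dim X=m$. Some term in (\ref{leray}) is nonzero, so there is $y\notin\Gamma(\bd K)$ with $\Theta(y)=0$ and $\deg(\Gamma,\inte K,y)\neq0$. In particular, $y\in\Gamma(K)\subset\Omega$. Suppose that $W$ is star-shaped with respect to $z$ and that $y\notin W$. The linear homotopy from $\Gamma$ to the constant $z$ keeps the image of $\bd K$ in $W$. This gives $\deg(\Gamma,\inte K,y)=0$, a contradiction. $\h$

\begin{Proposition}\label{key}
Suppose that $(U_n)$ holds, where $n\geq1$, and let $Q$ have $n+1$ points.\\[1ex]
{\bf (i)} If $r(A)<r(Q)$ for all nonempty proper subsets $A$ of $Q$, then $\dim\Omega\geq n$.\\[1ex]
{\bf (ii)} If $Q$ has two distinct centers, then $\dim\Omega\geq n+1$.\\[1ex]
{\bf (iii)} If $Q$ has two distinct centers and $\dim X=n+1$, then they are unconstrained centers of $Q$.
\end{Proposition}
{\bf Proof: }In the notation of Lemma \ref{disk}, define $\Phi:X\to\Lambda$ by
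\begin{equation*}
\Phi_i(x)=\frac1{n+1}\sum_{j=0}^nf_j(x)-f_i(x),\qquad i=0,\ldots,n.
\end{equation*}
We claim that
\begin{equation}\label{good}
\Phi(y)\neq-\mu\lambda\quad\mbox{if $(y,\lambda)$ is good and }\mu\geq0.
\end{equation}
Indeed, if $\Phi(y)=-\mu\lambda$, an index $i$ maximizing $\lambda_i$ also maximizes $f_i(y)$. Since $y\in\Omega$, this gives $f_i(y)=C_F(y;Q)\geq r(Q)$, and the pair is not good.

To prove (i), take $p\in Z(Q)$ and apply Lemma \ref{degree} with $K=D$, $\Gamma=G(p,\cdot)$ and $\Theta=\Phi$. Condition (\ref{outward}) follows from Lemma \ref{disk}(iii) and (\ref{good}).

To prove (ii), let $p\neq q$ be centers of $Q$. By Lemma \ref{contract} there is a path $\gamma:[-1,1]\to\Omega$ from $p$ to $q$. Choose a continuous function $\theta:X\to\R$ with $\theta(p)=-1$ and $\theta(q)=1$, and put
\begin{equation*}
K=D\times[-1,1],\qquad\Gamma(\lambda,s)=G(\gamma(s),\lambda),\qquad\Theta=(\Phi,\theta).
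\end{equation*}
Let $(\lambda,s)\in\bd K$ and $y=\Gamma(\lambda,s)$. Then
\begin{equation}\label{cases}
(y,\lambda)\mbox{ is good,}\quad\mbox{or}\quad(y,s)=(p,-1),\quad\mbox{or}\quad(y,s)=(q,1).
\end{equation}
For $s=\pm1$ this is Lemma \ref{disk}(ii). For $\lambda\in\bd D$, Lemma \ref{disk}(i) gives $y=G(p,\lambda)=G(q,\lambda)$. This point differs from at least one of $p$ and $q$, so $(y,\lambda)$ is good by Lemma \ref{disk}(ii). In the first case of (\ref{cases}), condition (\ref{outward}) follows from (\ref{good}). In the other two cases it follows from $\theta(y)=s\neq-\mu s$. Lemma \ref{degree} now yields $\dim\Omega\geq n+1$.

To prove (iii), keep these maps and suppose that $C_F(z;Q)<r(Q)$ for some $z\in X$. Consider
\begin{equation*}
W=\{p,q\}\cup\bigcup_{i=0}^n\{x\in X:f_i(x)<r(Q)\}.
\end{equation*}
Each $f_i$ is convex, is less than $r(Q)$ at $z$, and is at most $r(Q)$ at $p$ and $q$. Hence $W$ is star-shaped with respect to $z$. It contains $\Gamma(\bd K)$ by (\ref{cases}). Lemma \ref{degree} provides $y\in W\cap\Omega$ with $\Phi(y)=0$ and $\theta(y)=0$. The first equation gives $f_i(y)=C_F(y;Q)\geq r(Q)$ for all $i$, and the second gives $y\notin\{p,q\}$. Thus $y\notin W$, a contradiction. $\h$

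\begin{Theorem}\label{main1}
Let $k\geq1$ and $\dim\Omega\leq k$. If $(U_k)$ holds, then $(U_\infty)$ holds. Moreover, every nonempty compact set $Q$ then has a subset $A$ of at most $k+1$ points with $r(A)=r(Q)$ and $Z(A)=Z(Q)$.
\end{Theorem}
{\bf Proof: }By Proposition \ref{key}(ii), $(U_n)$ implies $(U_{n+1})$ for each $n\geq k$. Hence $(U_n)$ holds for all $n$. If $Q$ is finite, take a minimal nonempty $A\subset Q$ with $r(A)=r(Q)$. Proposition \ref{key}(i), applied to $A$, shows that $A$ has at most $k+1$ points.

If $Q$ is compact, choose finite sets $Q_j\subset Q$ converging to $Q$ in the Hausdorff metric, and subsets $A_j\subset Q_j$ of at most $k+1$ points with $r(A_j)=r(Q_j)$. A subsequence of $(A_j)$ converges to a set $A\subset Q$ of at most $k+1$ points, and $r(A)=r(Q)$ by continuity. It follows that $\emptyset\neq Z(Q)\subset Z(A)$. The last set is a singleton by $(U_{k+1})$. $\h$\medskip

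The bound $k+1$ in this theorem is related to the topological Helly theorem; compare \cite[Proposition 2.2]{iva}, where all nonempty intersections are assumed to be contractible.

To treat symmetric balls we need the reflection argument behind the classical two-point test \cite{az,gjr}.

\begin{Lemma}\label{reflect}
Suppose that $F=-F$ and that $(U_2)$ holds. Then no segment $[p,q]$ with distinct endpoints in $\Omega$ lies in a sphere $\{x:\rho_F(a-x)=r\}$.
\end{Lemma}
{\bf Proof: }Otherwise put $b=p+q-a$. Then $\rho_F(b-p)=\rho_F(b-q)=r$ and $\rho_F(a-b)=2\rho_F(a-\frac{p+q}2)=2r$. By the triangle inequality, $p$ and $q$ are both centers of $\{a,b\}$. $\h$

\begin{Theorem}\label{main2}
Let $2\leq d=\dim X<\infty$, and suppose that $(U_{d-1})$ holds. Then $(U_\infty)$ holds if and only if no set of $d$ points has two distinct unconstrained centers in $\Omega$. In particular, $(U_\infty)$ holds in each of the following cases:\\[1ex]
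{\bf (i)} $F$ is strictly convex.\\[1ex]
{\bf (ii)} $F=-F$ and $d\geq3$.
\end{Theorem}
{\bf Proof: }An unconstrained center that lies in $\Omega$ is a center, so the condition is necessary. If it is satisfied, Proposition \ref{key}(iii) with $n=d-1$ gives $(U_d)$, and Theorem \ref{main1} with $k=d$ gives $(U_\infty)$.

Suppose that a finite set $Q$ has distinct unconstrained centers $p,q\in\Omega$, and put $r=r(Q)>0$. Some $a\in Q$ satisfies $\rho_F(a-\frac{p+q}2)\geq r$. Since $\rho_F(a-p)\leq r$ and $\rho_F(a-q)\leq r$, convexity gives $\rho_F(a-x)=r$ for all $x\in[p,q]$. This is impossible in case (i), and it contradicts Lemma \ref{reflect} in case (ii). $\h$\medskip

For norms, the constraint sets that pass these tests can be described without reference to any target. Let $m(p,q)$ be the intersection of all closed balls containing $p$ and $q$. Following Brown \cite{bro}, we call $\Omega$ \emph{Menger connected} if $\Omega\cap m(p,q)\neq\{p,q\}$ for all distinct $p,q\in\Omega$.

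\begin{Proposition}\label{menger}
Let $F$ be the closed unit ball of $X$. Then $(U_\infty)$ holds if and only if $\Omega$ is Menger connected and no segment with distinct endpoints in $\Omega$ lies in a sphere.
\end{Proposition}
{\bf Proof: }Assume $(U_\infty)$. The condition on segments is Lemma \ref{reflect}. Take distinct $p,q\in\Omega$. For $R\geq\|p-q\|$, let $M_R$ be the intersection of $\Omega$ with all closed balls of radius $R$ containing $p$ and $q$. Finitely many such balls cut out a compact connected subset of $\Omega$ by Lemma \ref{contract}. These subsets form a downward directed family, so $M_R$ is compact and connected. For $r\leq R$ one has
\begin{equation*}
a+rF=\bigcap_{\|u\|\leq R-r}(a+u+RF).
\end{equation*}
Hence $M_R$ decreases to $\Omega\cap m(p,q)$ as $R\to\infty$. This set is therefore connected, and it differs from $\{p,q\}$.

Conversely, assume the two conditions, and let $p\neq q$ be centers of a compact set $Q$. Put $r=r(Q)$ and take $z\in\Omega\cap m(p,q)$ different from $p$ and $q$. Some $a\in Q$ satisfies $\|z-a\|\geq r$, and equality holds because $z\in m(p,q)$. Neither $[z,p]$ nor $[z,q]$ lies in the boundary of $a+rF$, so their midpoints lie in its interior. For $b=2a-z$ this says that $\|p-b\|<2r$ and $\|q-b\|<2r$. Since $\|z-b\|=2r$, we contradict $z\in m(p,q)$. $\h$

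\section{The Sharpness of the Bounds}

Our constraint set will be a slightly bent hyperplane. It is classical that such a set can be Chebyshev when the unit ball has a suitable corner; see \cite{at}. Here the corner has to be present in every intersection of $k-1$ balls, though not in every intersection of $k$ balls. We first arrange this for polyhedral norms. These norms cannot serve as the final example, because their facets conflict with Lemma \ref{reflect}. We therefore remove all boundary segments by an infinite sequence of truncations, each of which preserves the corners. The standing assumptions of the section are as follows:

\medskip
\emph{$k\geq2$; $Y=\R^{k+1}$ has the standard basis $e_1,\ldots,e_{k+1}$ and the Euclidean norm $|\cdot|$; and $\nu=e_1+\cdots+e_k$.}
\medskip

Choose $g_1,\ldots,g_\ell\in Y$ such that
\begin{equation}\label{net}
\tfrac34|x|\leq\max_j|\la g_j,x\ra|\leq\tfrac45|x|\quad\mbox{for all }x\in Y,
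\end{equation}
and such that no $g_j$ lies in a proper subspace spanned by some of $\nu,e_1,\ldots,e_k,g_1,\ldots,g_{j-1}$. It suffices to take a fine finite net of the sphere of radius $0.78$ and to perturb its points one at a time. Put
\begin{equation*}
E_0=\{\pm e_1,\ldots,\pm e_k,\pm g_1,\ldots,\pm g_\ell\}.
\end{equation*}
Suppose that $\nu$ is a linear combination, with nonzero coefficients, of at most $k$ linearly independent elements of $E_0$. Then no $\pm g_j$ occurs, since solving for the one of largest index would contradict its choice. Thus $e_i$ or $-e_i$ occurs for each $i\leq k$. As $E_0$ is finite, we can fix $\tau>0$ so small that the segment
\begin{equation*}
I=[\nu_-,\nu_+],\qquad\nu_\pm=\nu\pm\tau e_{k+1},
\end{equation*}
misses every subspace that is spanned by elements of $E_0$ and does not contain $\nu$.

For $i=1,\ldots,k$, let $S_i$ be the union of the two open Euclidean balls of radius $1/100$ centered at $\pm e_i$. These sets are pairwise disjoint. They contain no $g_j$, because $|g_j|\leq4/5$. Call a finite set $E=-E$ with $E_0\subset E\subset Y$ \emph{admissible} if every subset of $E$ that has at most $k$ elements and whose span meets $I$ intersects each of $S_1,\ldots,S_k$. We have just seen that $E_0$ is admissible. Each admissible set defines a norm
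\begin{equation*}
N_E(x)=\max\{\la\psi,x\ra:\psi\in E\}\geq\tfrac34|x|.
\end{equation*}

We say that a norm on $Y$ has the \emph{corner property} if every nonempty intersection $L$ of $k-1$ closed balls of positive radii contains a point at which both $\la\nu_-,\cdot\ra$ and $\la\nu_+,\cdot\ra$ attain their maxima over $L$. The balls need not be distinct. Applying the property to $-L$ shows that these two functionals also have a common minimizer on $L$.

\begin{Lemma}\label{corner}
If $E$ is admissible, then $N_E$ has the corner property.
\end{Lemma}
{\bf Proof: }Let
\begin{equation*}
L=\{x:\la\psi,x-a_j\ra\leq r_j\mbox{ for all }\psi\in E,\ j=1,\ldots,k-1\}
\end{equation*}
be nonempty, with all $r_j>0$, and let $z$ maximize $\la\nu_-,\cdot\ra$ on $L$. Put $T_j=\{\psi\in E:\la\psi,z-a_j\ra=r_j\}$ and $T=\bigcup_jT_j$. If $\psi\in T_j\cap S_i$, then $x=z-a_j$ is nonzero and $\la\psi,x\ra=N_E(x)\geq\frac34|x|$, so $|x_i|\geq0.74|x|$. This cannot hold for two indices $i$, since $2(0.74)^2>1$. Hence $T$ meets at most $k-1$ of the sets $S_i$.

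By the Farkas lemma, the vectors $w$ for which $z$ maximizes $\la w,\cdot\ra$ on $L$ form the convex cone generated by $T$. This closed cone contains $\nu_-$. If it does not contain $\nu_+$, then its boundary in $Y$ contains some $w\in I$. By Carath\'eodory's theorem, $w$ is a combination with positive coefficients of linearly independent elements of $T$. There are at most $k$ of them, for otherwise $w$ would be an interior point of the cone. By admissibility they meet all $k$ sets $S_i$, a contradiction. $\h$

\begin{Lemma}\label{truncate}
Let $E$ be admissible, $g\in\{g_1,\ldots,g_\ell\}$ and $s>0$. For all sufficiently small $\delta>0$, the set
\begin{equation*}
E'=E\cup\{(1-\delta)\psi\pm\delta sg:\psi\in E\}
\end{equation*}
is admissible, and $N_{E'}=(1-\delta)N_E+\delta\max\{N_E,\,s|\la g,\cdot\ra|\}$.
\end{Lemma}
{\bf Proof: }The formula follows from the definition of $N_{E'}$ for $0<\delta<1$. Every $k$-tuple of elements of $E'$, with repetitions allowed, has the form $(\psi_1(\delta),\ldots,\psi_k(\delta))$, where $\psi_i\in E$ and $\psi_i(\delta)$ is one of $\psi_i$ and $(1-\delta)\psi_i\pm\delta sg$. There are finitely many such patterns, so we may fix one. Let $V$ be the span of $\psi_1,\ldots,\psi_k$.

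If $\dim V<k$, all $\psi_i(\delta)$ lie in $V+\R g$. This subspace is spanned by $g\in E$ and at most $k-1$ other elements of $E$. Since $g$ lies in none of $S_1,\ldots,S_k$, admissibility of $E$ shows that $V+\R g$ misses $I$.

If $\dim V=k$ and $V\cap I=\emptyset$, then $\det(\psi_1,\ldots,\psi_k,w)$ is bounded away from zero for $w\in I$. Hence the span of the $\psi_i(\delta)$ misses $I$ for small $\delta$.

If $\dim V=k$ and $V\cap I\neq\emptyset$, each of the open sets $S_1,\ldots,S_k$ contains some $\psi_i$. It then contains $\psi_i(\delta)$ for small $\delta$. In all three cases the requirement of admissibility is met. $\h$

\begin{Proposition}\label{norm}
For every $\ve>0$ there is a strictly convex norm $N$ on $Y$ that has the corner property and satisfies $N_{E_0}\leq N\leq N_{E_0}+\ve|\cdot|$.
\end{Proposition}
{\bf Proof: }Let $(u_m,s_m)$, $m\geq0$, be a sequence in which every pair $(g_j,s)$ with rational $s>0$ occurs infinitely often. Starting from $E_0$, obtain $E_{m+1}$ from $E_m$ by Lemma \ref{truncate} with $g=u_m$, $s=s_m$ and a sufficiently small
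\begin{equation*}
0<\delta_m\leq2^{-m-1}\min\{1,\ve/s_m\}.
\end{equation*}
Write $N_m=N_{E_m}$ and $M_m=\max\{N_m,s_m|\la u_m,\cdot\ra|\}$. Then
\begin{equation}\label{recursion}
N_{m+1}=(1-\delta_m)N_m+\delta_mM_m,\qquad0\leq N_{m+1}-N_m\leq2^{-m-1}\ve|\cdot|.
\end{equation}
Thus $N_m$ increases to a norm $N$ satisfying the stated bounds.

Let $L$ be a nonempty intersection of $k-1$ closed $N$-balls of positive radii. Let $L_m$ be the intersection of the $N_m$-balls with the same centers and radii. The compact sets $L_m$ decrease to $L$. By Lemma \ref{corner}, the functionals $\la\nu_\pm,\cdot\ra$ have a common maximizer $z_m$ on $L_m$, and any cluster point of $(z_m)$ is a common maximizer on $L$. This proves the corner property.

To prove strict convexity, put $\kappa_m=\prod_{j>m}(1-\delta_j)>0$. Iterating (\ref{recursion}) and passing to the limit, we see that $N-\kappa_mN_{m+1}$ is convex. Thus $N$ is the sum of $\kappa_m(1-\delta_m)N_m$, $\kappa_m\delta_mM_m$ and a convex function. Suppose that $N=1$ on a segment $[x,y]$ with $x\neq y$. A sum of convex functions is affine only if each summand is, so all $N_m$ and $M_m$ are affine on $[x,y]$.

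By (\ref{net}), some $g=g_j$ has $\la g,x-y\ra\neq0$. Shortening the segment and interchanging its ends if necessary, we may assume that $|\la g,x\ra|<|\la g,y\ra|$. Choose a rational $s>0$ with $s|\la g,x\ra|<1<s|\la g,y\ra|$. For a large $m$ with $(u_m,s_m)=(g,s)$ one has
\begin{equation*}
N_m(x)>s|\la g,x\ra|\quad\mbox{and}\quad N_m(y)<s|\la g,y\ra|.
\end{equation*}
Then $M_m-N_m$ vanishes near $x$ and is positive at $y$. This is impossible for an affine function on $[x,y]$. $\h$

\begin{Theorem}\label{main3}
Let $d>k\geq2$. There are a strictly convex norm on $\R^d$, with closed unit ball $F$, and a closed set $\Omega\subset\R^d$ homeomorphic to $\R^k$ such that $(U_{k-1})$ holds and $(U_k)$ fails.
\end{Theorem}
{\bf Proof: }Define $\varphi:Y\to\R$ and $\Omega\subset Y$ by
\begin{equation*}
\varphi(x)=\max\{\la\nu_-,x\ra,\la\nu_+,x\ra\}=x_1+\cdots+x_k+\tau|x_{k+1}|,\qquad\Omega=\{x\in Y:\varphi(x)=0\}.
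\end{equation*}
Solving for $x_1$ shows that $\Omega$ is homeomorphic to $\R^k$. By (\ref{net}), $N_{E_0}(x+e_i)=1+x_i$ for $i\leq k$ and all $x$ near the origin. For a small $\sigma>0$, the points
\begin{equation*}
p_\pm=\sigma(-\tau/k,\ldots,-\tau/k,\pm1)\in\Omega
\end{equation*}
therefore satisfy $N_{E_0}(p_\pm+e_i)<1$ for $i\leq k$. Take $N$ from Proposition \ref{norm}, with $\ve$ so small that $N(p_\pm+e_i)<1$ for $i\leq k$. Equip $X=Y\times\R^{d-k-1}$ with the strictly convex norm $(N(x)^2+|w|^2)^{1/2}$, and identify $Y$ with $Y\times\{0\}$.

We first show that $(U_k)$ fails. For $A=\{-e_1,\ldots,-e_k\}$ and $x\in Y$ one has
\begin{equation*}
C_F(x;A)=\max_{i\leq k}N(x+e_i)\geq1+\max_{i\leq k}x_i.
\end{equation*}
If $x\in\Omega$ and $x_{k+1}=0$, then $x_1+\cdots+x_k=0$, and so $C_F(x;A)\geq1$. Hence the set $\{x\in\Omega:C_F(x;A)<1\}$ misses the hyperplane $x_{k+1}=0$. It contains $p_-$ and $p_+$, so it is disconnected. By Lemma \ref{contract}, $(U_k)$ cannot hold.

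To prove $(U_{k-1})$, let $Q=\{(a_j,w_j):j=1,\ldots,k-1\}$, with repetitions allowed. A center exists because $\Omega$ is boundedly compact. Suppose that there are two. Put $r_j=(r(Q)^2-|w_j|^2)^{1/2}$ and
\begin{equation*}
L=\{x\in Y:N(x-a_j)\leq r_j,\ j=1,\ldots,k-1\}.
\end{equation*}
Then $Z(Q)=L\cap\Omega$, and all $r_j$ are positive since $L$ has two points. By strict convexity of $N$, the open segment between any two distinct points of $L$ lies in the interior of $L$ in $Y$. Thus $L$ is the closure of its interior, and each nonzero linear functional on $Y$ has exactly one maximizer and one minimizer on $L$. On $\inte L$ all the defining inequalities are strict, so $\inte L$ misses $\Omega$ by the minimality of $r(Q)$. Consequently, either $\varphi\leq0$ on $L$ or $\varphi\geq0$ on $L$.

In the first case, let $z$ be the common maximizer of $\la\nu_\pm,\cdot\ra$ on $L$. Both functionals are nonpositive on $L$, and one of them vanishes at any given $x\in L\cap\Omega$. Hence $x$ maximizes that functional, and $x=z$.

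In the second case, let $z$ be the common minimizer. Since $\varphi(z)\geq0$, some $\nu'\in\{\nu_-,\nu_+\}$ satisfies $\la\nu',z\ra\geq0$. Every $x\in L\cap\Omega$ has $\la\nu',x\ra\leq0$, so it minimizes $\la\nu',\cdot\ra$ on $L$, and again $x=z$. In both cases $Z(Q)$ has only one point, a contradiction. $\h$

\begin{Corollary}\label{exact}
Let $d\geq2$. The least $n\geq1$ such that $(U_n)$ implies $(U_\infty)$ for all nonempty closed $\Omega\subset\R^d$ and all $F$ in a given class is\\[1ex]
{\bf (i)} $d$ for the class of all $F$;\\[1ex]
{\bf (ii)} $\max\{2,d-1\}$ for the class of symmetric $F$;\\[1ex]
{\bf (iii)} $d-1$ for the class of strictly convex $F$, with or without the requirement of symmetry.
\end{Corollary}
{\bf Proof: }The upper bounds are contained in Theorems \ref{main1} and \ref{main2}. For the lower bound in (i), \cite[Example 5]{gjr} gives a body $F$ for which $\Omega=\R^d$ satisfies $(U_{d-1})$ but not $(U_d)$. For $d\geq3$, the lower bounds in (ii) and (iii) follow from Theorem \ref{main3} with $k=d-1$. For $d=2$, the lower bound in (iii) is trivial, and that in (ii) is given by the square $F$ with $\Omega=\R^2$ \cite[Example 2.8]{mnv}. $\h$

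\section{The Hilbert Space Case}

In this section compactness is dropped, so the existence of centers is an essential part of $(U_n)$. The standing assumptions are as follows:

\medskip
\emph{$X$ is a Hilbert space with closed unit ball $F$, and $\Omega\subset X$ is nonempty and closed.}
\medskip

We use the theorem of Efimov and Stechkin \cite{es}: a Chebyshev set in $X$ is convex if, for every $x\in X$, each sequence in the set that minimizes the distance to $x$ has a convergent subsequence.

\begin{Proposition}\label{hilbert}
Each of $(U_2)$ and $(U_\infty)$ is equivalent to the convexity of $\Omega$.
\end{Proposition}
{\bf Proof: }If $\Omega$ is convex, then $(U_\infty)$ holds because $C_F(\cdot;Q)^2$ is continuous and strongly convex. Assume $(U_2)$, so that $\Omega$ is a Chebyshev set. We verify the condition above, translating $x$ to the origin. Let $p$ be the point of $\Omega$ of least norm, and let $q_j\in\Omega$ satisfy $\|q_j\|\to\|p\|$. Passing to a subsequence, we may assume that $q_j\to q$ weakly.

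Suppose that $q\neq p$. Choose a unit vector $v$ with $\beta=\la q,v\ra\neq\la p,v\ra$, fix $M>|\beta|$, and let $A=\{(\beta-M)v,(\beta+M)v\}$. With $\xi(y)=\la y,v\ra-\beta$, every $y\in\Omega$ satisfies
\begin{equation*}
C_F(y;A)^2=\|y\|^2+2M|\xi(y)|-2\beta\xi(y)+M^2-\beta^2\geq\|p\|^2+M^2-\beta^2.
\end{equation*}
The lower bound is approached along $(q_j)$. It is not attained, since equality requires both $y=p$ and $\xi(y)=0$. Thus $A$ has no center, contrary to $(U_2)$. Hence $q=p$, and the convergence of the norms gives $q_j\to p$ in norm. $\h$\medskip

In a recent preprint, Bardamov and Skvortsov \cite{bs} construct a nonconvex Chebyshev set in every infinite dimensional Hilbert space. By their result, $(U_2)$ cannot be replaced by $(U_1)$ in Proposition \ref{hilbert}.

\section{Conclusions}

For a boundedly compact constraint set of finite positive dimension, uniqueness of the smallest enclosing ball is decided by as many target points as that dimension. No convexity is needed for this, and in general no smaller number will do. For norms on $\R^d$, pairs of points decide uniqueness under all constraints exactly when $d\leq3$.

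Bounded compactness was used to obtain the existence and continuity of centers. We do not know whether Theorem \ref{main1} remains true for an arbitrary closed set of finite topological dimension in a Banach space.

\end{document}
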